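\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=25mm]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}

\title{The Minimax Order of the Signal Needed for Variable Selection in Full-Rank Functional Regression Models with Arbitrary Basis Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Functional predictors can be selected by expanding them in bases and testing each one with a likelihood ratio statistic. We ask how large the non-centrality parameters of these tests must be before any method can identify the relevant predictors. We assume Gaussian errors and a fixed design of full rank, and do not restrict the number of relevant predictors. For every such design we determine the answer up to absolute constants, which do not depend on the numbers of basis functions. It is the sum of two packing functionals, one for the directions being tested and one for the projections that define the tests. The error variance may be unknown if the number of coefficients is $o(n)$. For $M$ predictors, known variance and a fixed error probability, we deduce that the best cut-off for the p-values requires a non-centrality at most $O(\sqrt{\log M})$ times the optimal one. On some designs with unequal basis dimensions, every rule that keeps the smallest p-values loses this factor.
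\end{abstract}

\noindent\emph{Keywords:} B-splines, group selection, likelihood ratio test, metric entropy, minimax lower bound, small ball probability

\section{Introduction}

A consistency theorem for a variable selection method says that strong enough effects will be found. To judge the method, one also needs to know how weak an effect could have been found from the same data. This depends on the design, because the errors in the estimated effects are correlated and one estimate carries information about the error in another.

In functional regression (Ramsay and Silverman, 2005) each predictor is usually represented by a block of basis coefficients. Collazos, Dias and Zambom (2015), extending Bunea, Wegkamp and Auguste (2006), test each block against the full model. They apply the Bonferroni correction or that of Benjamini and Yekutieli (2001) to the $M$ p-values. Their consistency result allows a different number $p_m$ of B-splines for each predictor. It uses non-centrality parameters of order $n$ and at most $\sqrt n/\log n$ coefficients in total. Guo, Li and Hsing (2023) obtain consistency for a penalized method under an irrepresentable condition.

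Matching lower bounds are mostly available for independent observations. Comminges and Dalalyan (2012) and Ingster and Stepanova (2014) treat white noise models, and Butucea, Mammen, Ndaoud and Tsybakov (2023) treat independent Gaussian blocks of equal size. For scalar means under Hamming loss, Butucea, Ndaoud, Stepanova and Tsybakov (2018) show that independence is least favorable and ask what can be gained from dependence. Gao and Stoev (2020) study the limits of thresholding under dependent errors, and Gao and Aragam (2025) obtain optimal sample sizes over classes of dependent designs. The work closest to ours is that of Roy, Tewari and Zhu (2023). For a given design with scalar predictors and known sparsity, they describe the performance of best subset selection through the entropies of a set of signals and of a set of projections. Their necessary condition concerns that particular method.

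Here we determine, for each full-rank design and arbitrary $p_1,\ldots,p_M$, the order of the smallest non-centrality at which some method recovers the relevant set, whatever its size (Theorem \ref{main}). The answer is $S+H$. The term $S$ is a version of Sudakov's functional for the tested directions. The term $H$ reflects the quadratic nature of the tests and matters only when some $p_m$ is large. The main difficulty is to avoid any dependence of the constants on the $p_m$. Grouping predictors whose tested subspaces are close is not enough, since the entropy of these subspaces can exceed the true threshold by a factor of order $p_m$. We group them by Gaussian small ball probabilities instead (Lemma \ref{partition}). We then find the exact order of the worst-case loss of selection by p-values (Theorem \ref{pvalues}). The optimal selector serves to show that the lower bound is sharp, and we make no claim about its computational cost.

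Section 2 sets up the model. Section 3 defines the threshold, constructs the selector and states the results. Section 4 evaluates the threshold for three families of designs. Proofs are in the Appendix.

\section{The functional regression model}

We observe fixed curves $x_{im}$ on compact domains $\mathcal T_m$, for $m=1,\ldots,M$ with $M\ge2$, and responses
\[
y_i=\beta_0+\sum_{m=1}^M\int_{\mathcal T_m}x_{im}(t)\beta_m(t)\,dt+\varepsilon_i,\qquad i=1,\ldots,n,
\]
with independent $N(0,\sigma^2)$ errors. As in Collazos et al.\ (2015), $x_{im}=w_{im}^T\phi_m$ and $\beta_m=b_m^T\phi_m$ for a vector $\phi_m$ of $p_m$ basis functions. Let $Z_m$ be the $n\times p_m$ matrix with rows $w_{im}^T\int\phi_m\phi_m^T$. Then
\[
Y=Zb+\varepsilon,\qquad Z=(\mathbf 1,Z_1,\ldots,Z_M).
\]
Our only assumption on the design is that $Z$ has full column rank $k=1+\sum_mp_m<n$. The relevant set is $I_0=\{m:b_m\ne0\}$, and $p_*=\max_mp_m$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line, and $\asymp$ means equality up to such constants.

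\section{Methodology}

\subsection{The tests and their geometry}

Let $P$ be the orthogonal projection onto the column space $\Omega$ of $Z$. Let $P_{-m}$ be the corresponding projection when $Z_m$ is deleted. Then $\Pi_m=P-P_{-m}$ projects onto a subspace $V_m$ of dimension $p_m$. Except in Corollary \ref{unknown}, $\sigma$ is known. A sufficient statistic is then
\[
X=PY/\sigma=\mu+g,\qquad \mu=Zb/\sigma,
\]
where $g$ is standard Gaussian on $\Omega$. The likelihood ratio statistic for $b_m=0$ is $\|\Pi_mX\|^2$. It has the $\chi^2_{p_m}$ distribution with non-centrality $\|\Pi_m\mu\|^2$, and we denote its p-value by $\pi_m$. We also write $Q_m(x)=\|\Pi_mx\|^2-p_m$.

Since $\Pi_m\mu=\Pi_mZ_mb_m/\sigma$ and $\Pi_mZ_m$ has rank $p_m$, we have $I_0=\{m:\Pi_m\mu\neq0\}$. For the same reason, the vectors $\Pi_m\mu\in V_m$ can be prescribed independently of one another. The models in which every relevant predictor has non-centrality at least $\delta$ form the set
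\[
\Theta(\delta)=\{\mu\in\Omega:\ \|\Pi_m\mu\|^2\in\{0\}\cup[\delta,\infty)\text{ for all }m\}.
\]

Put $\Pi_0=0$ and $p_0=0$, and let $\|\cdot\|_F$ be the Frobenius norm. Points are \emph{$\epsilon$-separated} if their mutual distances are at least $\epsilon$. With maxima over $\epsilon>0$ and sets $J$ of at least two elements, define
\begin{align*}
S&=\max\big\{\epsilon^2\log|J|:\ J\subset\{1,\ldots,M\},\text{ there are $\epsilon$-separated unit vectors }u_m\in V_m,\ m\in J\big\},\\
H&=\max\big\{\min(\epsilon\sqrt{\log|J|},\,\epsilon^2):\ J\subset\{0,\ldots,M\},\ (\Pi_m)_{m\in J}\text{ is $\epsilon$-separated in }\|\cdot\|_F\big\},\\
D&=S+H.
\end{align*}
Expressions of these types appear in the Sudakov minorations for Gaussian processes and Gaussian chaos (Talagrand, 2014). Using sets of two elements and the inequality $\|\Pi_l-\Pi_m\|_F^2\le p_l+p_m$, we get
\begin{equation}\label{basic}
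2\log2\le S\le4\log M,\qquad \sqrt{p_*\log2}\le H\le\sqrt{2p_*\log(M+1)}.
\end{equation}

Call predictor $m$ \emph{small} if $p_m\le8S$, and \emph{large} otherwise.

\begin{lem}\label{entropy}
\textup{(a)} There are at most $e^S$ large predictors.

\textup{(b)} For $0<\epsilon\le1$, the union of the unit spheres of the $V_m$ with $m$ small has an $\epsilon$-net $\cN_\epsilon$ of unit vectors with $\log|\cN_\epsilon|\le17S/\epsilon^2$.
\end{lem}

The next lemma is the main step. It divides the small predictors into few cells. Within a cell, many noise terms are simultaneously of order $\sqrt S$ with a probability that is not too small.

\begin{lem}\label{partition}
Let $0<\kappa\le1$, $a=2100\sqrt{S/\kappa}$ and $R\ge a$. The small predictors can be partitioned into at most $e^{\kappa R^2}$ cells so that every subset $W$ of a cell with $|W|\le e^{R^2}$ satisfies
\[
\Pr\Big(\max_{l\in W}\|\Pi_lg\|\le a\Big)\ge e^{-\kappa R^2}.
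\]
\end{lem}

\subsection{Optimal variable selection}

An \emph{explanation} is a pair $\omega=(\nu,h)\in\Theta(\delta)\times\Omega$, to be read as a candidate mean and a candidate noise. Its \emph{label} at $l$ is $1$ if $\Pi_l\nu\ne0$ and $0$ otherwise. Given a closed set $E_l$ of explanations, we call its members \emph{valid at $l$}. Two explanations \emph{agree} at $l$ if both are valid at $l$ and have the same label there. They \emph{conflict} at $l$ if both are valid at $l$ and their labels differ.

Fix $\eta=2^{-12}$. We say that a set $\cM$ of predictors satisfies \textbf{Condition (A$_R$)} if there are closed sets $E_l$, $l\in\cM$, and a partition of $\cM$ into at most $e^{\eta R^2}$ cells, such that the following hold for every subset $W$ of a cell with $|W|\le e^{R^2}$.
\begin{itemize}
\item[(i)] For every $\mu\in\Theta(\delta)$, the pair $(\mu,g)$ is valid at all $l\in W$ with probability at least $e^{-R^2}$.
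\item[(ii)] For every $x\in\Omega$, the explanations with $\|x-\nu-h\|\le4R$ can be divided into at most $e^{\eta R^2}$ classes so that no two members of a class conflict at any $l\in W$.
\end{itemize}

Take $R_0\ge256$ and $R_j=4^jR_0$. Let $j_*$ be the least $j\ge0$ with $\log|\cM|\le4\eta R_j^2$, and suppose that (A$_{R_j}$) holds for every $j<j_*$. At level $j$, cells and validity refer to (A$_{R_j}$). Put
\[
\chi_j(\omega)=\min\{1,(4-\|X-\nu-h\|/R_j)_+\}.
\]
We define scores that measure whether the label of $m$ is still in doubt once the labels of earlier predictors are known. Start from $s_{j_*}(m)=1$. For $j=j_*-1,\ldots,0$ set
\begin{equation}\label{score}
f_j(m)=\sup_{\omega,\omega'}\min\Big\{s_{j+1}(m),\ \chi_j(\omega),\ \chi_j(\omega'),\ \min_l\big(1-s_{j+1}(l)\big)\Big\},\qquad s_j(m)=(4f_j(m)-3)_+.
\end{equation}
The supremum is over pairs that conflict at $m$, and is $0$ if there are none. The inner minimum is over those $l<m$ in the cell of $m$ at which $\omega$ and $\omega'$ do not agree, and is $1$ if there are none.

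The predictors in $\cM$ are now labelled in increasing order.
\begin{itemize}
\item If $s_0(m)=1$, give $m$ the label $1$ exactly when $Q_m(X)>\delta/2$.
\item Otherwise let $j$ be the largest level with $s_j(m)<1$. Call $\omega$ \emph{admissible} if $\chi_j(\omega)=1$, it is valid at $m$, and it is valid and has the label already assigned at every $l<m$ in the cell of $m$ with $s_{j+1}(l)>0$. Give $m$ the label $1$ exactly when some admissible explanation has label $1$ at $m$.
\end{itemize}

The scores are Lipschitz functions of the data. Gaussian concentration therefore confines the predictors in doubt to small non-random sets, to which a union bound applies. This use of stability is reminiscent of Dwork and Lei (2009).

\begin{lem}\label{decode}
Suppose that \textup{(A$_{R_j}$)} holds for all $j<j_*$. Suppose also that, on $\Theta(\delta)$, each test $Q_m(X)>\delta/2$, $m\in\cM$, errs with probability at most $e^{-R_0^2}$. Then for every $\mu\in\Theta(\delta)$ the predictors labelled $1$ are exactly those in $I_0\cap\cM$, with probability at least $1-2e^{-R_0^2/64}$.
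\end{lem}

We apply this procedure separately to the small and the large predictors.

\begin{thm}\label{main}
There are absolute constants $c,C>0$ such that, for every full-rank design and all $p_1,\ldots,p_M$:
\begin{itemize}
\item[\textup{(a)}] If $\delta\le cD$, every selector $\hat I$, randomized or not, has $\sup_{\mu\in\Theta(\delta)}\Pr(\hat I\ne I_0)\ge2/5$.
\item[\textup{(b)}] For every $t\ge1$ there is a selector with $\sup_{\mu\in\Theta(\delta)}\Pr(\hat I\ne I_0)\le e^{-t}$ for all $\delta\ge CtD$.
\end{itemize}
\end{thm}

\begin{cor}\label{unknown}
Consider a sequence of full-rank designs with $k=o(n)$ and unknown $\sigma$. If $\delta_n/D_n\to\infty$, some selector is consistent uniformly over $\Theta(\delta_n)$. If $\delta_n\le cD_n$ infinitely often, no selector is.
\end{cor}

The models used to prove part (a) have many relevant predictors. If $|I_0|$ is known to be small, part (b) still applies, but we do not claim that it is then sharp.

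\subsection{Selection by p-values}

\begin{thm}\label{pvalues}
\begin{itemize}
\item[\textup{(a)}] Let $\delta=\max(\frac12\log M,\sqrt{p_*\log M})$. Every full-rank design has a model in $\Theta(\delta)$ with one relevant predictor at which the Bonferroni and Benjamini--Yekutieli rules, at any level $q\le1$, return $I_0$ with probability at most $M^{-1/4}$.
\item[\textup{(b)}] For every full-rank design there is an $\alpha$ such that $\{m:\pi_m\le\alpha\}=I_0$ with probability at least $0.9$, uniformly over $\Theta(CD\sqrt{\log M})$.
\item[\textup{(c)}] There are designs, indexed by $M\to\infty$, and models in $\Theta(cD\sqrt{\log M})$ with $I_0=\{1\}$, such that the probability that $\pi_1$ is the smallest p-value tends to zero.
\end{itemize}
\end{thm}

By (a) and \eqref{basic}, the two standard corrections need on every design a signal of the order required by the worst design with the same $M$ and $p_*$. By (b), a cut-off adapted to the design loses at most a factor of order $\sqrt{\log M}$. By (c), no rule that keeps the smallest p-values avoids this loss, even if it is told $|I_0|$.

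\section{Examples}

Any linearly independent subspaces $V_1,\ldots,V_M$ orthogonal to $\mathbf 1$ come from a functional design. Indeed, let $U=(U_1,\ldots,U_M)$ collect orthonormal bases of them, and take $(Z_1,\ldots,Z_M)=U(U^TU)^{-1}$. Then $U_m^TZ_l=0$ for $l\ne m$, so $\Pi_m$ projects onto $V_m$. The curves are obtained by inverting $\int\phi_m\phi_m^T$.

\medskip\noindent\textbf{Orthogonal predictors of unequal dimensions.} Let the $V_m$ be orthogonal, with $p_1\ge\cdots\ge p_M$. Then $S=2\log M$ and $\|\Pi_l-\Pi_m\|_F^2=p_l+p_m$. The best squared separation of $j+1$ of the projections $\Pi_0,\ldots,\Pi_M$ lies between $p_j$ and $2p_j$. Hence
\begin{equation}\label{orth}
D\asymp\log M+\max_j\sqrt{p_j\log(j+1)}.
\end{equation}
For equal dimensions this is the order $\log M+\sqrt{p\log M}$ familiar from Butucea et al.\ (2023). In general, the factor multiplying $\sqrt{p_j}$ counts only the predictors of dimension at least $p_j$. A common cut-off for the p-values cannot reproduce this.

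\medskip\noindent\textbf{Equicorrelated tests.} Let $V_m$ be spanned by $\sqrt{1-\rho^2}\,e_{0i}+\rho e_{mi}$, $i\le p$, where the $e_{mi}$ are orthonormal and $0<\rho\le1$. Then
\[
D\asymp\sqrt p+\min(p,\log M)+\rho^2\log M+\rho\sqrt{p\log M}.
\]
Indeed, $\|\Pi_l-\Pi_m\|_F^2\asymp p\rho^2$ for distinct $l,m\geq1$, so $H\asymp\sqrt p+\min(\rho\sqrt{p\log M},p\rho^2)$. Also $S\asymp\min(p,\log M)+\rho^2\log M$. The lower bound on $S$ follows from Lemma \ref{entropy}(a) and from taking the first basis vector of each $V_m$. For the upper bound, separations $\epsilon\le4\rho$ contribute at most $16\rho^2\log M$. For larger $\epsilon$, the projections of the $u_m$ onto the span of the $e_{0i}$ are $\epsilon/2$-separated, and a volume bound gives $\epsilon^2\log|J|\le Cp$. With $p$ fixed and $\rho^2\le1/\log M$, the threshold stays bounded, while the standard corrections need order $\log M$.

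\medskip\noindent\textbf{Many distant subspaces.} For large $p$ there are $M$ subspaces of dimension $p$ in $\mathbb R^{2p}$, with $\log M\asymp p^2$, whose projections are $c$-separated in operator norm (Szarek, 1982). Tilt them very slightly into new dimensions to make them independent. The argument of the previous example gives $S\asymp p$, and $H\le2p$. So $D\asymp p$, although the entropy of the subspaces at a fixed scale is of order $p^2$.

\section*{Appendix}

Let $\gamma$ be the law of $g$. We use the following standard facts. For the first three, see Boucheron, Lugosi and Massart (2013).
\begin{itemize}
\item[(G1)] If $f$ is $1$-Lipschitz, then $\operatorname{Var}f(g)\le1$ and $\Pr(f(g)>b+x)\le e^{-x^2/2}$. Here $b$ is the mean of $f(g)$, or any number with $\Pr(f(g)>b)\le1/2$. In particular $\Pr(\|Ag\|>\|A\|_F+x)\le e^{-x^2/2}$ if $\|A\|_{op}\le1$.
\item[(G2)] If $K$ is closed and $\gamma(K)\ge e^{-R^2}$, then $\Pr(\operatorname{dist}(g,K)>3R)\le e^{-R^2}$. This follows from the Gaussian isoperimetric inequality.
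\item[(G3)] If $A$ is symmetric and $\|A\|_{op}\le1$, then $\Pr(g^TAg-\tr A>2\|A\|_F\sqrt x+2x)\le e^{-x}$.
\item[(G4)] If $K$ is symmetric and convex, then $\gamma(K+z)\ge e^{-\|z\|^2/2}\gamma(K)$. Moreover $\gamma(K\cap B)\ge\gamma(K)\gamma(B)$ for every symmetric slab $B$ (Khatri, 1967; \v Sid\'ak, 1967).
\end{itemize}
Since $Q_m(X)=\|\Pi_m\mu\|^2+2\ip{\Pi_m\mu}{g}+Q_m(g)$, facts (G1) and (G3) give the following.
\begin{itemize}
\item[(G5)] If $x\ge1$ and $\delta\ge C(x+\sqrt{p_mx})$, the test $Q_m(X)>\delta/2$ errs with probability at most $e^{-x}$ on $\Theta(\delta)$.
\end{itemize}

\begin{proof}[Proof of Lemma \ref{entropy}]
(a) Suppose there are $M'>e^S$ large predictors, and let $p>8S$ be their least dimension. If $u$ is uniform on the unit sphere of one of their subspaces and $v$ is any unit vector, then $\Pr(\ip uv>1/2)\le e^{-p/8}$ (Ball, 1997, Lemma 2.2). We can therefore choose successively $N=\min(M',\lceil e^{p/8}\rceil)$ unit vectors, from different subspaces, with mutual inner products at most $1/2$. They are $1$-separated, so $S\ge\log N>S$, a contradiction.

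(b) Take a maximal $\epsilon$-separated subset of the union. Each sphere contains at most $(1+2/\epsilon)^{8S}$ of its points. By the definition of $S$, at most $e^{S/\epsilon^2}$ spheres contain any. Finally, $8S\log(1+2/\epsilon)\le16S/\epsilon^2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{partition}]
Let $a_i=4R\,2^{-i}$, and let $i_*$ be the least $i$ with $a_i\le a$. Put
\[
\epsilon_i=\frac{a_i}{400R},\qquad N_i=|\cN_{\epsilon_i}|,\qquad B_0=1,\qquad B_{i+1}=4N_iB_i.
\]
By Lemma \ref{entropy}(b), the bound $\log8\le2S$, and $a_{i_*-1}>a$,
\begin{equation}\label{cost}
\log(2B_{i_*})\le\sum_{i<i_*}\frac{19S}{\epsilon_i^2}\le\frac43\cdot19\cdot400^2\,\frac{SR^2}{a^2}\le\kappa R^2.
\end{equation}
Call a set $L$ of small predictors \emph{$i$-good} if every $W\subset L$ with $|W|\le e^{2R^2}/B_i$ satisfies
\[
\Pr\Big(\max_{l\in W}\|\Pi_lg\|\le a_i\Big)\ge\frac1{2B_i}.
\]
Subsets of $i$-good sets are $i$-good. By (G1), the projection of $g$ onto a subspace of dimension at most $8S+1\le R^2$ has norm above $4R$ with probability at most $e^{-9R^2/2}$. Hence the set of all small predictors is $0$-good.

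Let $L$ be nonempty and $i$-good, with $i<i_*$. For $v\in\cN_{\epsilon_i}$, let $L_v$ be the set of $l\in L$ for which $V_l$ contains a unit vector within $\epsilon_i$ of $v$. Fix one such vector $u_{lv}$.

\emph{Claim: some nonempty $L_v$ is $(i+1)$-good.}

Suppose not. Then every nonempty $L_v$ contains a nonempty set $W_v$ with $|W_v|\le e^{2R^2}/B_{i+1}$ and
\begin{equation}\label{witness}
\Pr\Big(\max_{l\in W_v}\|\Pi_lg\|\le a_{i+1}\Big)<\frac1{2B_{i+1}}.
\end{equation}
Their union $W$ has at most $e^{2R^2}/B_i$ elements. Let $G$ be the event that $r:=\max_{l\in W}\|\Pi_lg\|\le a_i$ and that the projection of $g$ onto $V_l+\mathbb Rv$ has norm at most $4R$ for all $l\in W$ and $v\in\cN_{\epsilon_i}$. Since $N_i\le e^{R^2}$ by \eqref{cost},
\[
\Pr(G)\ge\frac1{2B_i}-\frac{e^{-3R^2/2}}{B_i}\ge\frac3{8B_i}.
\]

On $G$, choose $l^*\in W$ and a unit vector $u\in V_{l^*}$ with $\ip ug=r$. Choose $v\in\cN_{\epsilon_i}$ within $\epsilon_i$ of $u$. Then $l^*\in L_v$, so $W_v$ is defined. With $\zeta=4R\epsilon_i=a_i/100$, we have $|\ip vg-r|\le\zeta$, and $\ip{u_{lv}}g\ge r-2\zeta$ for all $l\in W_v$. As $\|\Pi_lg\|\le r$ for these $l$,
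\[
\|\Pi_lg-ru_{lv}\|^2\le2r^2-2r(r-2\zeta)=4r\zeta.
\]
Thus $\|\Pi_lg-\ip vg u_{lv}\|\le2\sqrt{a_i\zeta}+\zeta\le a_i/4$. In other words, on $G$ the vector $g$ lies in one of the symmetric convex sets
\[
K_v=\Big\{h:\ \max_{l\in W_v}\|\Pi_lh-\ip vh u_{lv}\|\le a_i/4\Big\},\qquad L_v\neq\emptyset.
\]
One of them has $\gamma(K_v)\ge3/(8B_iN_i)$. The slab $\{|\ip vh|\le1\}$ has measure above $2/3$. By (G4), its intersection with $K_v$ has measure at least $1/B_{i+1}$. On this intersection, $\max_{l\in W_v}\|\Pi_lh\|\le a_i/4+1\le a_{i+1}$. This contradicts \eqref{witness} and proves the claim.

Remove the set $L_v$ given by the claim, and apply the claim to what remains. No net point can be used twice, so $L$ splits into at most $N_i$ sets that are $(i+1)$-good. After $i_*$ rounds we have at most $B_{i_*}$ cells, all $i_*$-good. The lemma now follows from \eqref{cost}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{decode}]
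We have $0\le s_j\le f_j\le s_{j+1}\le1$. The ranges of the supremum and of the inner minimum in \eqref{score} do not depend on $X$. Since $4/R_{j+1}=1/R_j$, downward induction shows that $f_j(m)$ is a $1/R_j$-Lipschitz function of $X$.

Fix $\mu\in\Theta(\delta)$. Define non-random sets by $W_{j_*}=\cM$ and
\[
W_j=\{m\in W_{j+1}:\ \Pr(f_j(m)>1/2)>1/2\}.
\]
We first show that $|W_j|\le e^{4\eta R_j^2}$. This holds for $j=j_*$. Assume it for $j+1$, so that $|W_{j+1}|\le e^{R_j^2/64}$. Fix a value of $X$ and a cell $A$ of level $j$, and take the classes given by (ii) for $W=W_{j+1}\cap A$. For each $m\in W$ with $f_j(m)>1/2$, choose a pair $(\omega_m,\omega_m')$ for which all terms in \eqref{score} exceed $1/2$.

Let $l<m$ be two such indices. Then $s_{j+1}(l)>1/2$, so $\omega_m$ and $\omega_m'$ agree at $l$. But $\omega_l$ and $\omega_l'$ conflict at $l$. Hence either $\omega_l$ conflicts with $\omega_m$ at $l$, or $\omega_l'$ conflicts with $\omega_m'$ at $l$. Different indices therefore give different ordered pairs of classes. Summing over cells, for every $X$ at most $e^{3\eta R_j^2}$ members of $W_{j+1}$ have $f_j(m)>1/2$. Taking expectations gives $|W_j|\le2e^{3\eta R_j^2}\le e^{4\eta R_j^2}$.

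Now consider three events.
\begin{itemize}
\item[(E1)] $f_j(m)\le3/4$ for all $j<j_*$ and $m\in W_{j+1}\setminus W_j$.
\item[(E2)] For all $j<j_*$ and all cells $A$ of level $j$, there is an $h$ with $\|g-h\|\le3R_j$ such that $(\mu,h)$ is valid at every $l\in W_{j+1}\cap A$.
\item[(E3)] The test $Q_m(X)>\delta/2$ is correct for all $m\in W_0$.
\end{itemize}
By (G1), (E1) fails at level $j$ with probability at most $e^{R_j^2/64-R_j^2/32}$. By (i) and (G2), (E2) fails at level $j$ with probability at most $e^{(\eta-1)R_j^2}$. Event (E3) fails with probability at most $e^{(4\eta-1)R_0^2}$. These bounds sum to at most $2e^{-R_0^2/64}$.

Suppose all three events hold. By (E1) and downward induction, $s_j(m)>0$ implies $m\in W_j$. Assume that the predictors before $m$ have been labelled correctly. If $s_0(m)=1$, then $m\in W_0$ and its label is correct by (E3).

Otherwise let $j$ be the level used for $m$, so that $s_{j+1}(m)=1$ and $f_j(m)<1$. The explanation $\omega^*=(\mu,h)$ that (E2) provides for the cell of $m$ is admissible and has the true label at $m$. If an admissible $\omega$ had the other label, the pair $(\omega,\omega^*)$ would make every term in \eqref{score} equal to $1$. This contradicts $f_j(m)<1$. Hence $m$ is labelled correctly.
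\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(a)]
The set $\Theta(\delta)$ grows as $\delta$ decreases. It is therefore enough to obtain the bound $2/5$ at several values of $\delta$ whose maximum is at least $cD$.

\emph{Step 1: one predictor.} Suppose that the coordinates of $\Pi_m\mu$ in an orthonormal basis of $V_m$ are independent random signs times $\sqrt{\delta/p_m}$, as in Ingster and Suslina (2003), and that $(I-\Pi_m)\mu$ is fixed. The likelihood ratio of this mixture to the model with $\Pi_m\mu=0$ has second moment
\begin{equation}\label{second}
\cosh(\delta/p_m)^{p_m}\le\exp\{\min(\delta,\ \delta^2/(2p_m))\}.
\end{equation}
Take $p_m=p_*$ and $\delta=\sqrt{p_*}/2$. Choose the fixed part so that all other predictors have non-centrality above $\delta$ in all these models. The total variation distance is at most $\frac12(e^{1/8}-1)^{1/2}<1/5$. So the maximal error probability is at least $2/5$.

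\emph{Two tools.} By Fano's inequality, $N\ge16$ distributions with mutual Kullback--Leibler divergences at most $\frac18\log N$ cannot be identified with average error below $5/8$.

The second tool is a localization argument as in Yang and Barron (1999). Every finite $\epsilon$-separated set $F$ with $|F|\geq2$ has, for some $r\ge\epsilon$, a subset $G$ such that
\begin{equation}\label{local}
\text{all distances in $G$ lie in }[r,4r],\qquad r^2\log|G|\ge\tfrac34\epsilon^2\log|F|.
\end{equation}
To see this, let $N(r)$ be the largest size of an $r$-separated subset of $F$, and choose $r\ge\epsilon$ to maximize $r^2\log N(r)$. Then $F$ is covered by $N(2r)\le N(r)^{1/4}$ balls of radius $2r$. One of them contains at least $N(r)^{3/4}$ points of a largest $r$-separated subset.

\emph{Step 2: the term $S$.} Apply \eqref{local} to unit vectors $u_m$ attaining $S$, and regard $G$ as a set of indices. If $|G|<16$, then $S\le15$ and Step 1 suffices. Otherwise let $\lambda=\sqrt{\log|G|}/(8r)$. Choose $\mu^0$ with $\Pi_l\mu^0=\lambda u_l$ for $l\in G$, and with $\|\Pi_l\mu^0\|\geq3\lambda$ for $l\notin G$. For $m\in G$ put $\mu^m=\mu^0-\lambda u_m$. Then $\Pi_m\mu^m=0$, while for $l\in G\setminus\{m\}$,
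\[
\|\Pi_l\mu^m\|\ge\ip{u_l}{\mu^m}=\lambda(1-\ip{u_l}{u_m})\ge\lambda r^2/2.
\]
For $l\notin G$ we have $\|\Pi_l\mu^m\|\geq2\lambda\geq\lambda r^2/2$. So $m$ is the only irrelevant predictor under $\mu^m$, and $\mu^m\in\Theta(\delta)$ for $\delta=r^2\log|G|/256\ge cS$. The divergences are at most $8\lambda^2r^2=\frac18\log|G|$, and Fano's inequality applies.

\emph{Step 3: the term $H$.} Let $J$ and $\epsilon$ attain $H$. Suppose first that $\epsilon^2<64\log|J|$. All but at most one $m\in J$ have $p_m\ge\epsilon^2/2$. By Lemma \ref{entropy}(a), either $\epsilon^2\le16S$ or $|J|\le e^S+1$. In both cases $H\le\epsilon^2\le CS$, and the previous steps suffice.

Now let $\epsilon^2\ge64\log|J|$, and apply \eqref{local} to $(\Pi_m)_{m\in J}$. If $|G|<2000$, then $H\le Cr\le C\sqrt{p_*}$ and Step 1 suffices. Otherwise note that $|p_l-p_m|\le\|\Pi_l-\Pi_m\|_F^2\le16r^2$ on $G$. Hence there is a set $G'\subset G\setminus\{0\}$ on which the dimensions differ by at most $r^2/2$, with
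\[
N:=|G'|\ge|G|/33-1\ge\sqrt{|G|}\ge16.
\]
Let $\lambda=\sqrt{\log N}/(8r)$. For $m\in G'$ use the prior
\[
\mu=\mu^0+\sqrt\lambda\,(I-\Pi_m)g',
\]
where $g'$ is an independent copy of $g$ and $\Pi_l\mu^0=0$ for $l\in G'$. Then $X$ is Gaussian with mean $\mu^0$ and covariance $\Sigma_m=(1+\lambda)I-\lambda\Pi_m$, and $\Sigma_m^{-1}=(I+\lambda\Pi_m)/(1+\lambda)$. The two divergences between the $l$-th and $m$-th distributions sum to
\[
\tfrac12\tr\{(\Sigma_l^{-1}-\Sigma_m^{-1})(\Sigma_m-\Sigma_l)\}=\frac{\lambda^2\|\Pi_l-\Pi_m\|_F^2}{2(1+\lambda)}\le\tfrac18\log N.
\]

Under the $m$-th prior, $\Pi_m\mu=0$. For $l\in G'\setminus\{m\}$,
\[
E\|\Pi_l(I-\Pi_m)g'\|^2=\tfrac12\big(\|\Pi_l-\Pi_m\|_F^2+p_l-p_m\big)\ge r^2/4.
\]
By (G1), this norm has mean at least $r/2-1$. Since $r^2\ge64\log N$, it is below $r/8$ with probability at most $e^{-r^2/32}\le N^{-2}$. Put $\delta=\lambda r^2/64=r\sqrt{\log N}/512\ge cH$, and take $\|\Pi_l\mu^0\|$ large enough for $l\notin G'$. Then, with prior probability at least $7/8$, we have $\mu\in\Theta(\delta)$ and $m$ is the only irrelevant predictor. By Fano's inequality the maximal error probability is at least $5/8-1/8$.
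\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(b)]
It suffices to take $\delta=CtD$ with $C$ large. We verify the assumptions of Lemma \ref{decode} for each of the two groups of predictors, omitting a group if it is empty.

\emph{Small predictors.} Use Lemma \ref{partition} with $\kappa=\eta/2$, and put $R_0=a\sqrt t$. The assumption on single tests holds by (G5), because $p_m\le8S$. For $R\ge R_0$, take the partition from Lemma \ref{partition} and
\[
E_l=\{(\nu,h):\|\Pi_lh\|\le a\}.
\]
Then (i) holds. For (ii), write $|z|_W=\max_{l\in W}\|\Pi_lz\|$ and $K=\{z:|z|_W\le a\}$. Suppose that $z_1,\ldots,z_N$ lie within Euclidean distance $4R$ of $x$ and that $|z_i-z_{i'}|_W>512a$ for $i\neq i'$. The sets $K+(z_i-x)/256$ are disjoint. By (G4), each has measure at least $\gamma(K)e^{-R^2/8192}\ge e^{-\eta R^2}$. So $N\le e^{\eta R^2}$. This is the usual passage from small balls to entropy (Kuelbs and Li, 1993).

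A maximal such family divides the ball into at most $e^{\eta R^2}$ parts of $|\cdot|_W$-diameter at most $1024a$. Classify $(\nu,h)$ by the part that contains $\nu+h$. If $(\nu,h)$ and $(\nu',h')$ conflict at some $l\in W$, then
\[
|\nu+h-\nu'-h'|_W\ge\sqrt\delta-2a>1024a.
\]
This proves (ii).

\emph{Large predictors.} Put $R_0=256\sqrt t$. The assumption on single tests holds by (G5) and \eqref{basic}. Let $R=R_j$ with $j<j_*$. Then $R^2\le S/(4\eta)\le1024D$ by Lemma \ref{entropy}(a).

If $N$ large predictors have projections that are $\epsilon$-separated in Frobenius norm, then $\epsilon\sqrt{\log N}\le\max(H,\log N)\le D$. A maximal $64D/R$-separated set thus has at most $e^{\eta R^2}$ members. Form cells by assigning each large predictor to a nearest member.

In a cell with center $o$, write $\Delta_l=\Pi_l-\Pi_o$, so that $\|\Delta_l\|_F\le64D/R$ and $\|\Delta_l\|_{op}\le1$. With $\tau=10^4D$, define $E_l$ by the conditions
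\[
|Q_l(h)|\le\tau,\qquad\|\Delta_lh\|\le\tau/R,\qquad|\ip{\Pi_l\nu}{h}|\le\sqrt\tau\,\|\Pi_l\nu\|,\qquad\|\Pi_oh\|\le\tau.
\]
Since $p_o\le4D^2$, Chebyshev's inequality gives $|Q_o(g)|\le\tau/2$ and $\|\Pi_og\|\le\tau$ with probability at least $3/4$. By (G1) and (G3), for each $l$ the bounds
\[
|Q_l(g)-Q_o(g)|\le2\sqrt2R\|\Delta_l\|_F+4R^2\le\tau/2,\qquad \|\Delta_lg\|\le\|\Delta_l\|_F+2R\le\tau/R
\]
and $|\ip{\Pi_l\mu}{g}|\le2R\|\Pi_l\mu\|$ all hold, except with probability at most $5e^{-2R^2}$. A union bound over $W$ gives (i).

For (ii), write $x=\nu+h+d$ with $\|d\|\le4R$. Put $\theta=\Pi_l\nu$ and $\psi=2\ip{\Pi_oh}{d}$. Then
\[
Q_l(x)-\psi=\|\theta\|^2+2\ip\theta{h+d}+Q_l(h)+2\ip{\Delta_lh}d+\|\Pi_ld\|^2.
\]
If $(\nu,h)$ is valid at $l$, it follows from $R^2\le\tau$ that
\[
\big|Q_l(x)-\psi-\|\theta\|^2\big|\le10\sqrt\tau\,\|\theta\|+25\tau.
\]
For $\delta\ge225\tau$, label $0$ therefore implies $Q_l(x)-\psi\le25\tau$, and label $1$ implies $Q_l(x)-\psi\ge50\tau$. So conflicting explanations have values of $\psi$ at least $25\tau$ apart.

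Explanations with $\|\Pi_oh\|>\tau$ are valid nowhere in the cell, and we put them in one class. The others have $|\psi|\le8R\tau$, and we classify them by intervals of length $16\tau$ for $\psi$. There are at most $R+2\le e^{\eta R^2}$ classes, which proves (ii).

In both cases $R_0^2\ge256^2t$. By Lemma \ref{decode}, the total error probability is at most $4e^{-1024t}\le e^{-t}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{unknown}]
The negative statement follows from Theorem \ref{main}(a). For the positive one, apply the selector of Theorem \ref{main}(b), with $t=\delta_n/(2CD_n)$, to $PY/\hat\sigma$, where $\hat\sigma^2=\|Y-PY\|^2/(n-k)$. The ratio $r=\sigma/\hat\sigma$ is independent of $PY$, its law is free of the parameters, and $r^2-1=O_P(n^{-1/2})$. Given $r$, the vector $PY/\hat\sigma$ is $N(r\mu,r^2I)$ on $\Omega$. Its divergence from $N(r\mu,I)$ is
\[
\tfrac k2(r^2-1-\log r^2)=O_P(k/n).
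\]
With probability tending to one, $r\mu\in\Theta(\delta_n/2)$. By Pinsker's inequality, the error probability is at most $e^{-t}+o(1)$, uniformly in $\mu$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{pvalues}]
The law of $\pi_m$ depends on $\mu$ only through $\|\Pi_m\mu\|^2$. If this equals $\delta$, then \eqref{second} and the Cauchy--Schwarz inequality give
\begin{equation}\label{power}
\Pr(\pi_m\le\alpha)\le\sqrt\alpha\,\exp\{\tfrac12\min(\delta,\ \delta^2/(2p_m))\}.
\end{equation}

(a) Let the only relevant predictor have dimension $p_*$ and non-centrality $\delta$. Either rule returns $I_0$ only if its p-value is at most $1/M$. By \eqref{power}, this has probability at most $M^{-1/4}$.

(b) Let $L=\log M$, and let $\xi$ be the maximum of $\|\Pi_mg\|$ over the small predictors. Take $\epsilon^2=\sqrt{S/(4L)}\le1$, so that $\log|\cN_\epsilon|\le34\sqrt{SL}\le68L$. If $\Pi_{mv}$ projects onto $V_m+\mathbb Rv$, then
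\[
\xi\le\max_{v\in\cN_\epsilon}\ip vg+\epsilon\max_{m\text{ small},\,v\in\cN_\epsilon}\|\Pi_{mv}g\|.
\]
By (G1) and a union bound, $\xi^2<x:=C_1\sqrt{SL}$ with probability at least $0.95$, for an absolute constant $C_1$. Increasing $C_1$, we may assume $x\ge S+3$.

Take $\alpha=e^{-x}$. The upper $\alpha$-quantile of $\chi^2_{p_m}$ is at least $x$, since $\Pr(\chi^2_1>x)\geq e^{-x}$ for $x\geq3$. By (G3) it is at most $p_m+2\sqrt{p_mx}+2x$. So on the event $\xi^2<x$, all small predictors are classified correctly if $\delta\ge Cx$. By (G5), each large predictor is misclassified with probability at most $e^{-x}$ if $\delta\ge C(x+\sqrt{p_*x})$. Together they contribute at most $e^{S-x}<0.05$. Finally, \eqref{basic} gives $x\le CS\sqrt L$ and $x\le CL$, so that $x+\sqrt{p_*x}\le CD\sqrt L$.

(c) Take orthogonal $V_m$ with $p_1=\lceil\log^2M\rceil$ and $p_m=4$ for $m\ge2$. By \eqref{orth}, $D\asymp\log M$. Let $I_0=\{1\}$, with non-centrality $\delta=\sqrt{p_1(\log M)/2}\asymp D\sqrt{\log M}$. By \eqref{power}, $\Pr(\pi_1\le M^{-1/2})\le M^{-1/8}$. The other p-values are independent and uniform. They all exceed $M^{-1/2}$ with probability $(1-M^{-1/2})^{M-1}$, which tends to zero.
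\end{proof}

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Ball, K. (1997). An elementary introduction to modern convex geometry. In \emph{Flavors of Geometry}. Cambridge University Press.
\item Benjamini, Y. and Yekutieli, D. (2001). The control of the false discovery rate in multiple testing under dependency. \emph{Ann. Statist.} 29.
\item Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.
\item Bunea, F., Wegkamp, M. and Auguste, A. (2006). Consistent variable selection in high dimensional regression via multiple testing. \emph{J. Statist. Plann. Inference} 136.
\item Butucea, C., Mammen, E., Ndaoud, M. and Tsybakov, A. (2023). Variable selection, monotone likelihood ratio and group sparsity. \emph{Ann. Statist.} 51.
\item Butucea, C., Ndaoud, M., Stepanova, N. and Tsybakov, A. (2018). Variable selection with Hamming loss. \emph{Ann. Statist.} 46.
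\item Collazos, J., Dias, R. and Zambom, A. (2015). Consistent variable selection for functional regression models. arXiv:1506.03426.
\item Comminges, L. and Dalalyan, A. (2012). Tight conditions for consistency of variable selection in the context of high dimensionality. \emph{Ann. Statist.} 40.
\item Dwork, C. and Lei, J. (2009). Differential privacy and robust statistics. \emph{Proc. 41st STOC}.
\item Gao, M. and Aragam, B. (2025). Optimality and computational barriers in variable selection under dependence. arXiv:2510.03990.
\item Gao, Z. and Stoev, S. (2020). Fundamental limits of exact support recovery in high dimensions. \emph{Bernoulli} 26.
\item Guo, X., Li, Y. and Hsing, T. (2023). Variable selection and minimax prediction in high-dimensional functional linear models. arXiv:2310.14419.
\item Ingster, Yu. and Stepanova, N. (2014). Adaptive variable selection in nonparametric sparse regression. \emph{J. Math. Sci.} 199.
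\item Ingster, Yu. and Suslina, I. (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.
\item Khatri, C. G. (1967). On certain inequalities for normal distributions and their applications to simultaneous confidence bounds. \emph{Ann. Math. Statist.} 38.
\item Kuelbs, J. and Li, W. (1993). Metric entropy and the small ball problem for Gaussian measures. \emph{J. Funct. Anal.} 116.
\item Ramsay, J. and Silverman, B. (2005). \emph{Functional Data Analysis}, 2nd ed. Springer.
\item Roy, S., Tewari, A. and Zhu, Z. (2023). Understanding best subset selection: a tale of two c(omplex)ities. arXiv:2301.06259.
\item \v Sid\'ak, Z. (1967). Rectangular confidence regions for the means of multivariate normal distributions. \emph{J. Amer. Statist. Assoc.} 62.
\item Szarek, S. (1982). Nets of Grassmann manifold and orthogonal group. In \emph{Proc. Research Workshop on Banach Space Theory}. University of Iowa.
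\item Talagrand, M. (2014). \emph{Upper and Lower Bounds for Stochastic Processes}. Springer.
\item Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. \emph{Ann. Statist.} 27.
\end{list}

\end{document}
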